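\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}{Proposition}
\def\R{\mathbb R}
\def\a{\alpha}
\def\b{\beta}
\def\l{\lambda}
\def\k{\kappa}
\def\g{\gamma}
\def\e{\varepsilon}
\def\bu{\bar u}
\def\hf{\hfill$\Box$\medskip}

\title[Lyapunov Exponents and LP Approximations]
{Lyapunov Exponents and the Order of Convergence of Linear Programming
Approximations to Discounted Discrete Time Problems with Finitely Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deterministic discounted optimal control problem in discrete time can be
approximated by semi-infinite linear programs whose test functions are
polynomials of degree $d$. We ask whether their values can converge faster than
the value function can be approximated by polynomials. We consider $C^2$ data,
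finitely many controls, and initial states that are typical for an ergodic
measure of positive entropy of the optimal closed loop system, assuming that the
margin of the optimal control has an integrable logarithm. Let $e^{-\b}$ be the
discount factor and $\l$ the largest Lyapunov exponent. We show that the error is
at most $d^{-2\b/(2\l-\b)+o(1)}$ if $2\l>\b$, and that it decays faster than any
power of $d$ if $2\l\le\b$. The value function may be discontinuous. A control
with the same error bound is obtained from the primal solution. In dimension one,
and more generally when all Lyapunov exponents coincide, the order $2\b/(2\l-\b)$
is exact, under an integrability condition on the distance to the constraints and
a roughness condition on the value function.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Gaitsgory, Parkinson and Shvartsman \cite{GPS1,GPS} related a discounted optimal
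control problem in discrete time to a linear programming (LP) problem on
occupational measures and to a dual max-min problem. They observed in \cite{GPS}
that a maximizer in the dual has to agree with the value function $V$, up to a
constant, only along the optimal trajectory from the given initial state. They
also proved that the values obtained with polynomials of degree $d$ converge as
$d\to\infty$. This suggests a question: \emph{can these values converge faster
than $V$ can be approximated by polynomials, and by how much?} We answer it for a
class of problems with finitely many controls and chaotic optimal trajectories.

The LP approach to deterministic control has a large literature (see, e.g.,
\cite{GQ,LHPT,Vinter}). The error estimates known to us start by approximating
$V$, or another exact solution of the infinite dimensional problem. This is how
the bounds of de Farias and Van Roy \cite{dFVR} and of Mohajerin Esfahani, Sutter,
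Kuhn and Lygeros \cite{MSKL} are obtained, as well as the rates for sum-of-squares
relaxations in \cite{KHJ,STL}. In our setting such an argument bounds the error by
twice the distance from $V$ to the polynomials of degree $d$. Another exact
maximizer need not help: if $V$ is continuous and the optimal trajectory is dense,
then every continuous maximizer is a shift of $V$, by \cite[Theorem 2.1]{GPS}.

Let $\a=e^{-\b}\in(0,1)$ be the discount factor, and put
\begin{equation}\label{rho}
\rho(\l):=\frac{2\b}{2\l-\b}\quad\hbox{if }2\l>\b,\qquad
\rho(\l):=\infty\quad\hbox{if }2\l\le\b .
\end{equation}
We show that the error is $O(d^{-\rho})$ for every $\rho<\rho(\l)$, provided that
the optimal trajectory expands at a rate at most $\l$, and that neither the
distances between its points nor the margins of its controls are exponentially
small. Under further assumptions the order $\rho(\l)$ is exact. For instance, for
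the map $y\mapsto 2y^2-1$ with the cost $y$, the distance from $V$ to the
polynomials is of order $d^{-\theta}$, where $\theta=\b/\log2$. At almost every
initial state, the LP error is $d^{-2\theta/(2-\theta)+o(1)}$ if $\theta<2$, and
it is smaller than any power of $d$ if $\theta\ge2$.

We work with the problem
\begin{equation}\label{OC}
V(y_0):=\min\Big\{\sum_{t=0}^\infty\a^tg(y_t,u_t)\ \Big|\
y_{t+1}=f(y_t,u_t),\ y_t\in Y,\ u_t\in U(y_t)\Big\}.
\end{equation}
Here $Y\subset\R^m$ is compact and $U(\cdot)$ is an upper semicontinuous map from
$Y$ to the subsets of a set $U_0$. Let $A(y):=\{u\in U(y)\,|\,f(y,u)\in Y\}$, and
let $G$ be the graph of $A(\cdot)$. The following is assumed throughout.

\medskip
ASSUMPTION I: {\em The set $U_0$ is finite, $A(y)\ne\emptyset$ for all $y\in Y$,
and $f(\cdot,u)$, $g(\cdot,u)$ are of class $C^2$ on $\R^m$.}
\medskip

The set $G$ is then compact. Modifying $f$ and $g$ away from $Y$, we may suppose
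that their first and second derivatives are bounded on $\R^m$ by a constant
$L\ge2$. The function $V$ is lower semicontinuous,
$|V|\le B:=\max_G|g|/(1-\a)$, and
\begin{equation}\label{DP}
V(y)=\min_{u\in A(y)}\{g(y,u)+\a V(f(y,u))\}
\end{equation}
(see \cite{GPS1}). Let $D_d$ be the space of polynomials of total degree at most
$d$. The approximating max-min problem of \cite{GPS} is
\begin{equation}\label{maxmin}
\mu_d^*(y_0):=\sup_{\psi\in D_d}\ \min_{(y,u)\in G}
\{g(y,u)+\a\psi(f(y,u))-\psi(y)+(1-\a)\psi(y_0)\}.
\end{equation}
It is dual to the semi-infinite LP problem
\begin{equation}\label{SILP}
\min_{\g\in W_d(y_0)}\int_Gg\,d\g ,
\end{equation}
where $W_d(y_0)$ consists of the probability measures $\g$ on $G$ such that
$$
\int_G[\a\psi(f(y,u))-\psi(y)+(1-\a)\psi(y_0)]\,d\g=0\qquad\forall\,\psi\in D_d .
$$
The two values are equal, and the error
$$
\k_d(y_0):=(1-\a)V(y_0)-\mu_d^*(y_0)
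$$
decreases to zero \cite[Sections 3 and 4]{GPS}. (Bounding the degree in each
variable, as in the example of \cite{GPS}, gives a space between $D_d$ and
$D_{md}$, and hence the same orders of convergence.)

In Section \ref{S-upper} we prove the upper bound (Theorem \ref{T-upper}). In
Section \ref{S-control} we construct a control with the same accuracy (Theorem
\ref{T-control}). Section \ref{S-typical} derives the hypotheses of these two
theorems from positive entropy and a condition on the margin (Theorem
\ref{T-typical}). Section \ref{S-lower} contains the matching lower bound (Theorem
\ref{T-lower}), and Section \ref{S-ex} contains two examples.

We end this section with some notation and elementary facts. Order the set $U_0$,
let $\bu(y)$ be the first minimizer in \eqref{DP}, and put
$$
F(y):=f(y,\bu(y)),\qquad J(y):=\frac{\partial f}{\partial y}(y,\bu(y)).
$$
From now on $y_t:=F^t(y_0)$ and $u_t:=\bu(y_t)$ denote the resulting optimal
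process, and $J_{s,t}:=J(y_{t-1})\cdots J(y_s)$, with $J_{s,s}:=I$. We write
$E_d(\psi):=\inf_{P\in D_d}\sup_Y|\psi-P|$. A function $\psi$ bounded on $Y$ is a
\emph{subsolution} if
$$
\psi(y)\le g(y,u)+\a\psi(f(y,u))\qquad\forall\,(y,u)\in G .
$$

\begin{Proposition}\label{P1}
{\rm(i)} Every subsolution satisfies $\psi\le V$ on $Y$ and
$(V-\psi)(y_0)\ge\a^t(V-\psi)(y_t)$ for all $t$.

{\rm(ii)} $\k_d(y_0)=(1-\a)\inf\{(V-\psi)(y_0)\,|\,\psi\in D_d
\hbox{ is a subsolution}\}$.

{\rm(iii)} Every subsolution satisfies
$\k_d(y_0)\le(1-\a)(V-\psi)(y_0)+2E_d(\psi)$.
\end{Proposition}

{\bf Proof.} By \eqref{DP}, $(V-\psi)(y)\ge\a(V-\psi)(F(y))$ on $Y$. Iteration
gives (i). The minimum in \eqref{maxmin} does not change when a constant is added
to $\psi$. Choosing the constant so that $\min_G\{g+\a\psi\circ f-\psi\}=0$, we
obtain (ii). The expression in braces in \eqref{maxmin} is Lipschitz in $\psi$
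with constant $2$ for the uniform norm, which gives (iii). \hf

With $\psi=V$, statement (iii) is the standard bound $\k_d\le2E_d(V)$ mentioned
above.

\section{Upper Bound for the Error of the Max-Min Problem}\label{S-upper}

We first define the margin by which the optimal control beats the others. Since
$V$ may be discontinuous, the definition allows small perturbations of the
dynamics. Call a sequence $(z_t,v_t)\in G$, $t\ge0$, an \emph{$r$-process} if
$|z_{t+1}-f(z_t,v_t)|\le r$ for all $t$. For $y\in Y$, let $V_r(y)$ be the least
cost $\sum\a^tg(z_t,v_t)$ of an $r$-process with $|z_0-y|\le r$. Then $V_r\le V$,
and $V_r$ is nonincreasing in $r$. The \emph{margin} $\sigma(y)$ is the supremum
of those $r\in(0,1]$ for which
\begin{equation}\label{margin}
g(z,u)+\a V_r(f(z,u))\ge V(y)+r
\quad\hbox{if }(z,u)\in G,\ |z-y|\le r,\ u\ne\bu(y),
\end{equation}
and $\sigma(y):=0$ if there are none. Thus \eqref{margin} holds whenever
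$0<r<\sigma(y)$. By compactness, $V_r$ is lower semicontinuous, and so $\bu$, $F$
and $\sigma$ are Borel measurable.

\medskip
{\bf Remark.} A limit of $r$-processes as $r\to0$ is an admissible process. Hence
$\sigma(y)>0$ exactly when the minimizer in \eqref{DP} is unique. If $U_0$ is a
singleton, then $\sigma\equiv1$. If $G=Y\times U_0$, then an $r$-process starting
within $r$ of $y$ stays within $2L^tr$ of the trajectory from $y$ with the same
controls. The two costs differ by $O(r^\vartheta)$ for some $\vartheta>0$. In this
case $\sigma(y)$ is at least a constant times a power of the gap between the best
and the second best value in \eqref{DP}.
\medskip

Let $\l\in\R$. We say that $y_0$ is \emph{$\l$-regular} if, for every $\e>0$ and
all sufficiently large $T$,
\begin{itemize}
\item[(a)] $\sigma(y_t)>e^{-\e T}$ for $0\le t\le T$;
\item[(b)] $|y_s-y_t|\ge e^{-\e T}$ for $0\le s<t\le T$;
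\item[(c)] $\|J_{s,t}\|\le e^{\l(t-s)+\e T}$ for $0\le s\le t\le T$.
\end{itemize}

\begin{Theorem}\label{T-upper}
If $y_0$ is $\l$-regular, then $\k_d(y_0)=O(d^{-\rho})$ for every
$\rho<\rho(\l)$.
\end{Theorem}

The proof, given at the end of the section, rests on the next lemma. We build a
smooth subsolution with a narrow peak near each of $y_0,\dots,y_{T-1}$. Going
backwards in time, the curvature of the peaks grows by a factor of about
$\a e^{2\l}$ per step. Their heights are bounded, so their widths shrink only by
the square root of this factor. This is the origin of \eqref{rho}. The numbers
$c_t$ in the lemma are needed only in Section \ref{S-control}.

\begin{Lemma}\label{L-main}
Let $y_0$ be $\l$-regular with $2\l>\b$, and let $\e>0$. Put
$$
r:=e^{-\e T},\qquad \eta:=(1-\a)r/4,\qquad S:=e^{(\l-\b/2+11\e)T},
$$
and $Z_t:=\{(y,u)\in G\,|\,u=u_t,\ |y-y_t|\le r^3\}$. If $T$ is sufficiently
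large, then for any $c_0,\dots,c_{T-1}\in[0,\eta]$ there is
$\psi\in C^\infty(\R^m)$ such that
\begin{align}
&g(y,u)+\a\psi(f(y,u))-\psi(y)\ge-\sum_{t<T}c_t1_{Z_t}(y,u)
\qquad\forall\,(y,u)\in G,\label{L1}\\
&\psi(y_0)\ge V(y_0)+\sum_{t<T}\a^tc_t-(2B+1)\a^T,\label{L2}\\
&\|\psi\|_{C^k(\R^m)}\le C_kS^k,\qquad k=1,2,\dots,\label{L3}
\end{align}
where $C_k$ does not depend on $T$ or on the numbers $c_t$.
\end{Lemma}

{\bf Proof.} Throughout, $T$ is large and the constants are independent of $T$
and $c_t$.

\emph{Step 1: a background function.} If ${\rm dist}(z,Y)\le r/2$, let
$\tilde V(z)$ be the least cost of an $r$-process with $|z_0-z|\le r/2$. Put
$\tilde V(z):=0$ for other $z$. This function is Borel and $|\tilde V|\le B$. For
$(y,u)\in G$ and $|x|\le r/2$ we have
$$
V_r(y)\le\tilde V(y+x)\le g(y,u)+\a\tilde V(f(y,u)+x).
$$
The second inequality holds because $(y,u)$ can be placed in front of any
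$r$-process that starts within $r$ of $f(y,u)$. Convolve $\tilde V$ with a
standard mollifier supported in $\{|x|\le r/2\}$ and subtract $r/4$. The resulting
function $w$ satisfies $|w|\le B+1/4$ and $\|D^jw\|\le C_jr^{-j}$ on $\R^m$, and
\begin{equation}\label{w}
w\ge V_r-r/4\ \hbox{ on }Y,\qquad
w(y)+\eta\le g(y,u)+\a w(f(y,u))\ \hbox{ on }G .
\end{equation}

\emph{Step 2: quadratic functions along the trajectory.} For $0\le t\le T$ define
a Euclidean norm by $|x|_t^2:=\sum_{s=t}^Te^{-2\l(s-t)}|J_{t,s}x|^2$. By its
definition and (c),
\begin{equation}\label{norm}
|x|\le|x|_t\le r^{-2}|x|,\qquad |J(y_t)x|_{t+1}\le e^{\l}|x|_t\quad(t<T).
\end{equation}
Put $\Theta:=\a e^{2\l+3\e}>1$ and $K_t:=r^{-8}\Theta^{T-t}$. Starting from
$a_T:=-B-1$ and $p_T:=0$, let
$$
a_t:=g(y_t,u_t)+c_t+\a a_{t+1},\qquad
p_t:=\nabla_yg(y_t,u_t)+\a J(y_t)^{\top}p_{t+1},
$$
and define
$$
q_t(y):=a_t+p_t\cdot(y-y_t)-K_t|y-y_t|_t^2 .
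$$
Backward induction gives $a_t\le V(y_t)+r/4$. Since $\a e^\l\le\Theta^{1/2}$,
condition (c) gives
$$
|p_t|\le Lr^{-1}\sum_{s=t}^{T-1}(\a e^\l)^{s-t}
\le LTr^{-1}\Theta^{(T-t)/2}\le r^2K_t^{1/2}.
$$
Using $p_t\cdot x\le r^4/2+K_t|x|^2/2$, we obtain
\begin{equation}\label{qup}
q_t(y)\le V(y_t)+r/2-K_t|y-y_t|^2/2\qquad\forall\,y\in\R^m .
\end{equation}

We claim that, for $t<T$,
\begin{equation}\label{chain}
q_t(y)\le g(y,u_t)+c_t+\a q_{t+1}(f(y,u_t))\qquad\hbox{if }|y-y_t|\le r^3 .
\end{equation}
Let $x:=y-y_t$ and $x':=f(y,u_t)-y_{t+1}$. Then $|x'-J(y_t)x|\le L|x|^2$, so
\eqref{norm} yields $|x'|_{t+1}\le(e^\l+Lr)|x|_t\le e^{\l+\e}|x|_t$. The constant
and linear terms on the two sides of \eqref{chain} agree, and
$\a e^{2\l+2\e}K_{t+1}=e^{-\e}K_t$. Hence the right side minus the left side is at
least
$$
(1-e^{-\e})K_t|x|_t^2-L(1+|p_{t+1}|)|x|^2 .
$$
This is nonnegative because $|p_{t+1}|\le K_t^{1/2}$ and $K_t\ge r^{-8}$.

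\emph{Step 3: gluing.} Let $\Phi$ be the convolution of $\max\{s,0\}$ with an even
mollifier supported in $[-1,1]$. Then $\Phi$ is nondecreasing and
$\Phi(s)\ge\max\{s,0\}$, with equality for $|s|\ge1$. Define
$$
\psi:=w+\eta\sum_{t<T}\Phi(h_t),\qquad h_t:=(q_t-w)/\eta .
$$
The $t$th term vanishes unless $h_t(y)>-1$. In that case $q_t(y)>-B-1/2$, and
\eqref{qup} gives
\begin{equation}\label{supp}
|y-y_t|\le(4B+2)^{1/2}K_t^{-1/2}<r^3 .
\end{equation}
By (b), the terms have disjoint supports. On all of $\R^m$ we have $\psi\ge w$ and
$\psi\ge q_t$ for $0\le t\le T$ (for $t=T$, because $q_T\le-B-1\le w$). In
particular $\psi(y_0)\ge a_0$, which implies \eqref{L2}.

Let $(y,u)\in G$. If $h_t(y)<1$ for all $t<T$, then $\psi(y)\le w(y)+\eta$, and
\eqref{L1} follows from \eqref{w} and $w\le\psi$. Otherwise $\psi(y)=q_t(y)$ and
$|y-y_t|<r^3$ for some $t<T$. If $u=u_t$, then \eqref{L1} follows from
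\eqref{chain} and $q_{t+1}\le\psi$. If $u\ne u_t$, then \eqref{w}, (a) and
\eqref{qup} give
$$
g(y,u)+\a\psi(f(y,u))\ge g(y,u)+\a V_r(f(y,u))-r/4\ge V(y_t)+3r/4\ge q_t(y).
$$
This proves \eqref{L1}.

\emph{Step 4: derivatives.} Where \eqref{supp} holds, we have
$\|Dq_t\|\le Cr^{-4}K_0^{1/2}$ and $\|D^2q_t\|\le2r^{-4}K_0$, and the higher
derivatives of $q_t$ vanish. Since $r^{-9}\le r^{-5}K_0^{1/2}\le S$, it follows
that $\|D^jh_t\|\le C_jS^j$ on $\{h_t>-1\}$ for all $j\ge1$. All derivatives of
$\Phi$ of positive order are bounded, and $|\psi|\le B+1$. The chain rule now
gives \eqref{L3}. \hf

{\bf Proof of Theorem \ref{T-upper}.} A $\l$-regular point is $\l'$-regular for
all $\l'>\l$, and $\rho(\l')\to\infty$ as $\l'\downarrow\b/2$. So we may assume
that $2\l>\b$. Fix $\e>0$ and take
\begin{equation}\label{T}
T:=\Big\lfloor\frac{\log d}{\l-\b/2+12\e}\Big\rfloor ,
\end{equation}
so that $S/d\le e^{-\e T}$. Jackson's theorem on a cube containing $Y$ states that
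$E_d(\psi)\le C_kd^{-k}\|\psi\|_{C^k(\R^m)}$ (see, e.g., \cite{BBL}). With a fixed
$k\ge\b/\e$, it shows that the functions of Lemma \ref{L-main} satisfy
\begin{equation}\label{Jack}
E_d(\psi)\le C\a^T .
\end{equation}
If all $c_t$ are zero, then $\psi$ is a subsolution. By \eqref{L2}, \eqref{Jack}
and Proposition \ref{P1}(iii),
$\k_d(y_0)=O(\a^T)=O(d^{-\b/(\l-\b/2+12\e)})$. Since $\e$ is arbitrary, the
theorem follows. \hf

\section{Construction of Near Optimal Controls}\label{S-control}

The heuristic algorithm of \cite[Section 6]{GPS} applies the control attached to
the nearest atom of a solution of \eqref{SILP}. We use a variant that takes the
weights into account. Let $\g^d$ be any optimal solution of \eqref{SILP}. Suppose
that the system, started at $y_0$, is in the state $y$ at time $t$. For
$u\in A(y)$, let $R(u)$ be the smallest $R\ge0$ such that
$$
\g^d\big(\{(z,v)\in G\,|\,v=u,\ |z-y|\le R\}\big)\ge(1-\a)\a^t/2 ,
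$$
with $R(u):=\infty$ if there is no such $R$. Apply any $u\in A(y)$ that minimizes
$R(u)$. This defines an admissible control $u^d_t$, $t\ge0$. Denote its cost by
$V^d(y_0)$. Note that the rule requires no knowledge of $\l$ or $\sigma$.

\begin{Theorem}\label{T-control}
Let $y_0$ be $\l$-regular and let $0<\rho<\rho(\l)$. For all large $d$,
$$
u_t^d=u_t\quad\hbox{for }0\le t\le\rho\b^{-1}\log d,\qquad
0\le V^d(y_0)-V(y_0)\le2Bd^{-\rho}.
$$
\end{Theorem}

{\bf Proof.} As before, we may assume that $2\l>\b$. Choose $\e>0$ with
$(\b-\e)/(\l-\b/2+12\e)>\rho$, and define $T$ by \eqref{T}. Since
$\g^d\in W_d(y_0)$ and $\int g\,d\g^d\le(1-\a)V(y_0)$, the integral of the left
side of \eqref{L1} against $\g^d$ is at most $(1-\a)(V-\psi)(y_0)+2E_d(\psi)$.
Together with \eqref{L2} and \eqref{Jack}, this gives
$$
\sum_{t<T}c_t\big[(1-\a)\a^t-\g^d(Z_t)\big]\le C\a^T .
$$
Take $c_t=\eta$ when the bracket is positive and $c_t=0$ otherwise, and put
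$\omega:=\a^T+C\a^T/\eta$. The sets $Z_t$ are disjoint, so
$$
\g^d(Z_t)\ge(1-\a)\a^t-\omega\quad(t<T),\qquad
\g^d\Big(G\setminus\bigcup_{t<T}Z_t\Big)\le\omega .
$$
Let $t^*\le T$ be the first $t$ with $(1-\a)\a^t/2\le\omega$. Suppose that $t<t^*$
and that the current state is $y_t$. The first inequality gives $R(u_t)\le r^3$.
For $u\ne u_t$, the set $\{|z-y_t|\le r^3\}\times\{u\}$ meets none of the $Z_s$,
by (b). The second inequality then gives $R(u)>r^3$. By induction, $u^d_t=u_t$ for
$t<t^*$, and so $V^d(y_0)-V(y_0)\le2B\a^{t^*}$. Finally,
$\a^{t^*}=O(\omega)=O(e^{-(\b-\e)T})=o(d^{-\rho})$. \hf

\section{Regularity of Typical Initial States}\label{S-typical}

Let $\nu$ be an ergodic $F$-invariant Borel probability measure on $Y$. Its
largest Lyapunov exponent is
$$
\l_\nu:=\lim_{n\to\infty}\frac1n\int_Y\log\|J_{0,n}\|\,\nu(dy_0).
$$
The standard facts of ergodic theory used below can be found in \cite{Walters}. We
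also use the theorem of Ornstein and Weiss \cite{OW}, in the form given in
\cite[Section II.5]{Shields}. For a finite Borel partition $\mathcal P$, let
$R_n(y)$ be the least $j\ge1$ such that $F^i(y)$ and $F^{i+j}(y)$ lie in the same
element of $\mathcal P$ for all $0\le i<n$. Then $n^{-1}\log R_n$ converges
$\nu$-a.e.\ to the entropy $h_\nu(F,\mathcal P)$.

\begin{Theorem}\label{T-typical}
Suppose that $\nu$ has positive entropy and $\log\sigma\in L^1(\nu)$. Then
$\nu$-almost every $y_0$ is $\l$-regular for all $\l>\l_\nu$. At such points the
conclusions of Theorems \ref{T-upper} and \ref{T-control} hold for all
$0<\rho<\rho(\l_\nu)$.
\end{Theorem}

For a system without control, positive entropy is thus the only condition on the
ergodic measure $\nu$.

\medskip
{\bf Proof.} By Birkhoff's theorem, for $\varphi\in L^1(\nu)$ and almost every
$y_0$,
\begin{equation}\label{Birk}
\max_{0\le s<t\le3T}\Big|\sum_{i=s}^{t-1}\varphi(y_i)
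-(t-s)\int\varphi\,d\nu\Big|=o(T).
\end{equation}
In particular $\max_{i\le2T}|\varphi(y_i)|=o(T)$. With $\varphi=\log\sigma$ this
gives (a).

It is enough to prove (c) for each rational $\l>\l_\nu$. Choose integers $\ell$
and $M$ such that the bounded function
$\varphi(y_0):=\max\{\log\|J_{0,\ell}\|,-M\}$ has integral less than $\ell\l$.
Split $J_{s,t}$ into blocks of length $\ell$ that start at times in a given
residue class modulo $\ell$, and at most $2\ell$ single factors. Averaging over
the residue classes, we obtain
$\log\|J_{s,t}\|\le\ell^{-1}\sum_{i=s}^{t-1}\varphi(y_i)+C$. Now (c) follows from
\eqref{Birk}.

To prove (b), note first that
\begin{equation}\label{same}
|y-z|<\min\{\sigma(y),\sigma(z)\}\quad\Longrightarrow\quad\bu(y)=\bu(z).
\end{equation}
Indeed, take $r$ strictly between the two sides of this inequality. If the
controls were different, then \eqref{margin} and $V_r\le V$ would give both
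$V(z)\ge V(y)+r$ and $V(y)\ge V(z)+r$.

Consider the partitions of $Y$ by the cubes of the grids $x+2^{-j}\mathbb Z^m$,
$j\ge1$. By Fubini's theorem, we can choose $x$ so that, for each $j$, the
logarithm of the distance to the union of the faces of the cubes is
$\nu$-integrable. These partitions increase and generate the Borel sets, so one of
them, $\mathcal P$, has entropy $h:=h_\nu(F,\mathcal P)>0$. Let $\tau(y)$ be the
minimum of $\sigma(y)$ and the distance from $y$ to the faces of this grid. Then
$\log\tau\in L^1(\nu)$. By the Ornstein--Weiss theorem, for some $n_0$ the set
$$
\Omega:=\{y\,|\,R_n(y)\ge e^{hn/2}\ \ \forall\,n\ge n_0\}
$$
has positive measure. Let $y_0$ satisfy \eqref{Birk} for $\log\tau$ and for
$1_\Omega$. Fix $\e>0$ and put
$$
c:=\min\{1/2,\ \e/(4\log L)\},\qquad n:=\lfloor cT\rfloor .
$$
For large $T$ we have $\tau(y_i)>e^{-\e T/2}$ for all $i\le2T$, and the trajectory
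visits $\Omega$ in each time interval $[s,s+n]$ with $s\le T$.

Suppose that $|y_s-y_t|<e^{-\e T}$ for some $s<t\le T$. By \eqref{same} and
induction,
$$
|y_{s+i}-y_{t+i}|\le L^ie^{-\e T}\le e^{-\e T/2},\qquad0\le i\le2n .
$$
So $y_{s+i}$ and $y_{t+i}$ lie in the same element of $\mathcal P$ for these $i$.
Hence $R_n(y_{s+i})\le t-s\le T$ for $0\le i\le n$. One of these points belongs to
$\Omega$, so $e^{hn/2}\le T$. This is impossible for large $T$, and (b) is proved.
The last assertion holds because $\rho(\l)\to\rho(\l_\nu)$ as
$\l\downarrow\l_\nu$. \hf

\section{Exactness of the Order of Convergence}\label{S-lower}

Let $\delta(y)$ be the distance from $y$ to the set
$\{z\in\R^m\,|\,(z,\bu(y))\notin G\}$. Call $y\in Y$ \emph{rough} if there is no
quadratic polynomial $q$ such that $q(y)=V(y)$ and $q\le V$ on a neighbourhood of
$y$ in $Y$. A lower bound needs some condition on $V$, since $\k_d=0$ when
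$V\in D_d$.

\begin{Theorem}\label{T-lower}
Let $\nu$ be an ergodic $F$-invariant probability measure with
$\l:=\l_\nu>\b/2$. Assume that:

{\rm(A)} all Lyapunov exponents coincide, that is, $\log\|J^{-1}\|\in L^1(\nu)$
and $n^{-1}\int\log\|J_{0,n}^{-1}\|\,d\nu\to-\l$ (this is automatic if $m=1$);

{\rm(B)} $\log\delta\in L^1(\nu)$;

{\rm(C)} the set of rough points has positive $\nu$-measure.

Then, for $\nu$-almost every $y_0$ and every $\rho>\rho(\l)$, we have
$\k_d(y_0)\ge d^{-\rho}$ for all large $d$. If, in addition, $\nu$ has positive
entropy and $\log\sigma\in L^1(\nu)$, then
\begin{equation}\label{exact}
\lim_{d\to\infty}\frac{\log(1/\k_d(y_0))}{\log d}=\frac{2\b}{2\l-\b}
\qquad\hbox{for $\nu$-almost every }y_0 .
\end{equation}
\end{Theorem}

The idea is that a bounded polynomial of degree $d$ has curvature $O(d^2)$, so it
cannot lie below $V$ and come too close to $V$ at a rough point. However,
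subsolutions are not known to be bounded from below uniformly in $d$. The next
lemma obtains the required bound from a return of the trajectory.

Fix $\e:=(2\l-\b)/8<\l/4$. For points $x_n,\dots,x_0$ with $x_{k-1}=F(x_k)$, put
$\Lambda_k:=J(x_1)\cdots J(x_k)$ and $\Lambda_0:=I$. Call this segment
\emph{$Q$-good}, where $Q\ge1$, if for $0\le k\le n$
$$
\|\Lambda_k\|\le Qe^{(\l+\e)k},\qquad\|\Lambda_k^{-1}\|\le Qe^{-(\l-\e)k},
\qquad\delta(x_k)\ge Q^{-1}e^{-\e k}.
$$

\begin{Lemma}\label{L-lower}
For every $Q\ge1$ there are $a,K>0$ with the following property. Let
$x_n,\dots,x_0$ be $Q$-good, let $d\ge1$, and let $\psi\in D_d$ be a subsolution.
Suppose that
$$
|x_n-x_0|\le a/4,\quad \tau:=d^2\a^{-n}\|\Lambda_n^{-1}\|^2\le1/K,\quad
\omega:=\a^{-n}(V-\psi)(x_n)\le1 .
$$
Then there is $p\in\R^m$ with $|p|\le K$ such that
\begin{equation}\label{touch}
V(z)\ge V(x_0)-\omega+p\cdot(z-x_0)-K|z-x_0|^2
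\quad\hbox{if }z\in Y,\ |z-x_0|<a/2 .
\end{equation}
\end{Lemma}

{\bf Proof.} The constants $C$ below depend only on $Q$, $\l$ and the data of the
problem. Put $b_k:=LQ^3e^{-(\l-3\e)k}$, and choose $a\le1/(4Q^2)$ such that
$4a\sum_{k\ge1}b_k\le1/2$. For $|\xi|\le a$ define
$$
z_n(\xi):=x_n+\Lambda_n^{-1}\xi,\qquad z_{k-1}(\xi):=f(z_k(\xi),\bu(x_k)),
\qquad\zeta_k:=\Lambda_k(z_k-x_k).
$$
Then $\zeta_n(\xi)=\xi$ and $\zeta_{k-1}=\Psi_k\circ\zeta_k$, where
$$
\Psi_k(\zeta):=\Lambda_{k-1}\big(f(x_k+\Lambda_k^{-1}\zeta,\bu(x_k))-x_{k-1}\big).
$$
We have $\Psi_k(0)=0$, $D\Psi_k(0)=I$ and $\|D^2\Psi_k\|\le b_k$. If
$\|D\zeta_k-I\|\le1/2$ on the ball $|\xi|\le a$, then $|\zeta_k|\le2a$ there, and
$$
\|D\zeta_{k-1}-D\zeta_k\|\le4ab_k,\qquad
\|D^2\zeta_{k-1}\|\le(1+2ab_k)\|D^2\zeta_k\|+4b_k .
$$
Descending induction gives $\|D\zeta_k-I\|\le1/2$ and
$\|D^2\zeta_k\|\le8\sum_{j>k}b_j$ for all $k$. This has three consequences.

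First, $|z_k-x_k|\le2aQe^{-(\l-\e)k}<\delta(x_k)$, so $(z_k(\xi),\bu(x_k))\in G$
for $0\le k\le n$. Second, $z_0$ is injective, its image contains the ball
$|z-x_0|\le a/2$, and the first two derivatives of $z_0^{-1}$ are bounded by $C$.
Third, $\|Dz_k\|^2+\|D^2z_k\|\le Ce^{-(2\l-4\e)k}$. Since $2\l-4\e>\b$, the
function
$$
\Sigma(\xi):=\sum_{k=1}^n\a^{-k}g(z_k(\xi),\bu(x_k))
$$
satisfies $\|D^2\Sigma\|\le C$.

Let $\chi:=\a^{-n}\psi\circ z_n-\Sigma$. Summing the subsolution inequalities
along $z_n,\dots,z_0$, and using \eqref{DP} along $x_n,\dots,x_0$, we obtain
\begin{equation}\label{chi}
\chi\le\psi\circ z_0\le V\circ z_0\le B,\qquad\chi(0)=V(x_0)-\omega\ge-B-1 .
\end{equation}
Put
$$
H:=\max_{|\xi|\le a}\|D^2\chi(\xi)\|,\qquad M:=\max_{|z-x_n|\le a/4}|\psi(z)| .
$$
By \eqref{chi}, $\chi(\xi)\ge2\chi(0)-\chi(-\xi)-Ha^2\ge-3B-2-Ha^2$. The ball in
the definition of $M$ lies in the image of $z_0$, because $|x_n-x_0|\le a/4$.
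Hence \eqref{chi} gives
$$
M\le3B+2+Ha^2 .
$$
On the other hand, Bernstein's inequality, applied twice on line segments, gives
$\|D^2\psi(z)\|\le Cd^2M$ for $|z-x_n|\le a/8$. If $K\ge64$, then
$\|\Lambda_n^{-1}\|\le1/8$, so this ball contains all the points $z_n(\xi)$.
Therefore
$$
H\le C+C\tau M .
$$
If $K$ is large enough, the last two displayed inequalities imply $H\le C$. Then
$|\chi|\le C$ on the ball $|\xi|\le a$, and consequently $\|D\chi\|\le C$ there.
Thus $\chi\circ z_0^{-1}$ has first and second derivatives bounded by $C$ on
$|z-x_0|<a/2$. It lies below $V$ and equals $V(x_0)-\omega$ at $x_0$. Taylor's
formula gives \eqref{touch}, after increasing $K$ if necessary. \hf

{\bf Proof of Theorem \ref{T-lower}.} Pass to the natural extension, that is, to
the stationary ergodic sequence $(y_t)_{t\in\mathbb Z}$ in which $y_{t+1}=F(y_t)$
and $y_0$ has distribution $\nu$. By (A) and Kingman's theorem, applied to the
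shift and to its inverse, almost surely
$$
k^{-1}\log\|J_{0,k}^{\pm1}\|\to\pm\l,\qquad
k^{-1}\log\|J_{-k,0}^{\pm1}\|\to\pm\l .
$$
By (B), $\log\delta(y_{-k})=o(k)$ almost surely. Hence, by (C), there is $Q$ such
that the following event has positive probability: $y_0$ is rough, and all
segments $y_{-n},\dots,y_0$ are $Q$-good. Take $a$ and $K$ from Lemma
\ref{L-lower}.

For $x_0\in Y$, let $\Delta(x_0)$ be the least $\omega\ge0$ for which
\eqref{touch} holds with some $|p|\le K$. It is attained, because $p$ ranges over
a compact set, and so it is positive at every rough point. The pairs
$(x_0,V(x_0)-\omega)$ allowed by \eqref{touch} are described by a closed
condition, so $\Delta$ is Borel. (The rough points are those at which $\Delta>0$
for all rational $a,K>0$, so they also form a Borel set.) We can therefore shrink
the above event to an event $\Omega$ of positive probability on which, in
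addition, $\Delta(y_0)\ge\omega_0$ for a fixed $\omega_0\in(0,1)$, and $y_0$ lies
in a fixed set of diameter at most $a/4$.

Almost surely, the shifted sequence belongs to $\Omega$ at times
$0\le t_1<t_2<\cdots$ with $t_{j+1}/t_j\to1$. Let $\rho(\l)<\rho'<\rho$. For large
$d$, let $t_j$ be the first of these times that exceeds $\rho'\b^{-1}\log d$. Then
$\a^{t_j}=d^{-\rho'+o(1)}$. The segment $y_{t_1},\dots,y_{t_j}$, with $n=t_j-t_1$,
is $Q$-good, and its end points are within $a/4$ of each other. For this segment,
$$
\tau=d^2e^{-(2\l-\b+o(1))t_j}=d^{\,2-2\rho'/\rho(\l)+o(1)}\to0 .
$$
By Lemma \ref{L-lower}, for large $d$ every subsolution $\psi\in D_d$ has either
$\omega>1$ or $\omega\ge\Delta(y_{t_j})\ge\omega_0$. By Proposition \ref{P1}(i),
$$
(V-\psi)(y_0)\ge\a^{t_1}(V-\psi)(y_{t_1})=\a^{t_j}\omega\ge\omega_0\a^{t_j}.
$$
Proposition \ref{P1}(ii) now gives $\k_d(y_0)\ge d^{-\rho}$ for large $d$.
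Together with Theorem \ref{T-typical}, this proves \eqref{exact}. \hf

\section{Examples}\label{S-ex}

In both examples $Y=[-1,1]$ and $\l_\nu=\log2$. With $\theta:=\b/\log2$, we shall
see that for Lebesgue almost every $y_0$
\begin{equation}\label{ex}
\begin{aligned}
&\k_d(y_0)=d^{-2\theta/(2-\theta)+o(1)}&&\hbox{if }\a>1/4,\\
&\k_d(y_0)=O(d^{-\rho})\ \hbox{ for every }\rho&&\hbox{if }\a\le1/4 .
\end{aligned}
\end{equation}

{\bf Example 1.} An unstable linear system is to be kept in $Y$ with the least
discounted use of fuel:
$$
f(y,u)=2y-u,\qquad U(y)=\{-1,0,1\},\qquad g(y,u)=|u|,\qquad0<\a<1/2 .
$$
By symmetry it suffices to consider $y\ge0$. For $y>1/2$, only $u=1$ is
admissible. For $0\le y\le1/2$, the control $u=0$ leads to a total cost of at most
$\a/(1-\a)<1$, while any other control costs at least $1$. So $F$ is the doubling
map on $[0,1]$. We take for $\nu$ the Lebesgue measure on $[0,1]$, which has
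entropy $\log2$. The same comparison shows that $\sigma(y)\ge(1-2\a)/(1-\a)$ on
$(0,1/2)$ and $\sigma(y)\ge y-1/2$ on $(1/2,1)$. On these two intervals
$\delta(y)$ equals $1/2-y$ and $1-y$, respectively. Thus $\log\sigma$ and
$\log\delta$ are integrable.

If $y=\sum_{t\ge0}u_t2^{-t-1}$, $u_t\in\{0,1\}$, is not a dyadic rational, then
$V(y)=\sum\a^tu_t$. There are infinitely many $n$ with $(u_n,u_{n+1})=(1,0)$. For
each of them, with $s=2^{-n-2}$,
\begin{equation}\label{second}
V(y+s)+V(y-s)-2V(y)=-(1-2\a)\a^n=-(1-2\a)(4s)^\theta .
\end{equation}
If $\a>1/4$, then $\theta<2$, so $y$ is rough. Theorems \ref{T-typical} and
\ref{T-lower} now give \eqref{ex}.

Here $V(1/2)=\a/(1-\a)$, while $V\ge1$ on $(1/2,1]$. Hence
$2E_d(V)\ge(1-2\a)/(1-\a)$, and the standard bound does not even tend to zero. The
true order for $\a=1/3$ is $\log9/\log(4/3)\approx7.64$.

The periodic point $y_0=1/3$ satisfies (a) and (c) with $\l=\log2$. The next
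proposition shows that convergence is slower there, so condition (b) cannot be
omitted from Theorem \ref{T-upper}.

\begin{Proposition}
In Example 1 with $1/4<\a<1/2$, there is $c>0$ such that
$\k_d(1/3)\ge c\,d^{-\theta}$ for all $d\ge1$.
\end{Proposition}

{\bf Proof.} For a subsolution $\psi$ and $|x|\le2/3$, put
$$
h_\psi(x):=V(1/3)-\tfrac12\big(\psi(1/3+x)+\psi(1/3-x)\big).
$$
If $|x|\le1/6$, the controls $0,1$ are admissible from $1/3+x$ and lead to
$1/3+4x$. Since $V(1/3)=\a+\a^2V(1/3)$, it follows that
\begin{equation}\label{scale}
h_\psi(4x)\le4^\theta h_\psi(x),\qquad|x|\le1/6 .
\end{equation}
Applied to the bounded function $h_V$, this gives $h_V(x)\ge-C|x|^\theta$. By
\eqref{second}, $h_V(s)\ge c_1s^\theta$ for $s=2\cdot4^{-j}$, $j\ge2$, where
$c_1>0$.

Let $\psi\in D_d$ be a subsolution. Then $h:=h_\psi$ is an even polynomial and
$h\ge h_V$. Fix $\tau\in(0,1/8]$, take $s=2\cdot4^{-j}$ in the interval
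$(\tau/(4d),\tau/d]$, and put $M:=s^\theta+\max_{|x|\le s}|h(x)|$. From
\eqref{scale} and $h\ge h_V$ we obtain $|h(x)|\le CM(|x|/s)^\theta$ for
$s\le|x|\le2/3$. Here and below $C$ does not depend on $\tau$, $d$ or $\psi$. As
$\theta<2$, the polynomial $P(x):=(h(x)-h(0))/x^2$ satisfies
$$
|P(x)|\le CMs^{-\theta}d^{2-\theta}\qquad\hbox{for }1/(4d)\le|x|\le2/3 .
$$
By Bernstein's inequality, $|P'|\le2d\max_{|x|\le2/3}|P|$ on $[-1/4,1/4]$. So the
last bound holds for all $|x|\le2/3$, with $2C$ in place of $C$. Consequently,
$$
|h(x)-h(0)|\le C\tau^{2-\theta}M\qquad\hbox{for }|x|\le s .
$$
For small $\tau$ this gives $M\le2(s^\theta+h(0))$, and then
$$
c_1s^\theta\le h(s)\le h(0)+2C\tau^{2-\theta}(s^\theta+h(0)).
$$
Fixing $\tau$ small enough, we obtain $(V-\psi)(1/3)=h(0)\ge c_1s^\theta/4$. It
remains to apply Proposition \ref{P1}(ii). \hf

{\bf Example 2.} Let $f(y)=2y^2-1$ and $g(y)=y$, with no control and any
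$\a\in(0,1)$. The substitution $y=\cos\varphi$ turns $f$ into angle doubling. The
arcsine measure $\nu$ is ergodic, and its entropy and Lyapunov exponent equal
$\log2$. Also $\sigma\equiv1$, and $\delta(y)=1-|y|$ has an integrable logarithm.
The function
$$
v(\varphi):=V(\cos\varphi)=\sum_{t\ge0}\a^t\cos(2^t\varphi)
$$
is the Weierstrass function. Truncating the series, and considering its first
Fourier coefficient beyond $d$, one sees that $E_d(V)$ lies between two positive
multiples of $d^{-\theta}$.

Let $\a>1/4$. The numbers $a_k:=\a^{-k}(1-\cos(2\pi2^{-k}))$, $k\ge1$, are
positive and summable. For $s=2\pi2^{-n}$,
$$
v(\varphi+s)+v(\varphi-s)-2v(\varphi)
=-2\a^n\sum_{k=1}^na_k\cos(2^{n-k}\varphi).
$$
For almost every $\varphi$, the sequence $2^t\varphi$ comes arbitrarily close to
$0$ modulo $2\pi$. The last sum then exceeds $\frac12\sum_{k\ge1}a_k$ for
infinitely many $n$. Since $\a^n/s^2\to\infty$, the point $\cos\varphi$ is rough.
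Theorems \ref{T-typical} and \ref{T-lower} again give \eqref{ex}. For $\a=1/2$,
for instance, $E_d(V)$ is of order $d^{-1}$, whereas $\k_d(y_0)=d^{-2+o(1)}$.

\medskip
{\bf Remark.} Several devices in the proofs come from elsewhere. Mollifying the
value function of a perturbed problem is in the spirit of Krylov \cite{Krylov}.
Maxima of quadratic functions are used in max-plus methods \cite{FM}, and Step 3
of Lemma \ref{L-main} is a regularized maximum as in \cite[Chapter I]{Dem}. The
norms $|\cdot|_t$ and the distortion estimates in Lemma \ref{L-lower} are standard
in Pesin theory \cite{BP}. That a positive measure with few atoms is determined by
few moments is well known (see, e.g., \cite{dCG}), and Theorem \ref{T-control} may
be seen as a dynamical instance of this principle. We know of no earlier
appearance of the order \eqref{rho} for these approximations.

The results have the following limits. The estimates are not uniform in $y_0$, and
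they concern exact solutions of \eqref{maxmin} and \eqref{SILP}. A continuum of
controls, as in the numerical example of \cite{GPS}, is not covered. When
$2\l\le\b$ we do not determine the precise superpolynomial rate, and when the
Lyapunov exponents differ we prove only the upper bound.

\end{document}
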